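# Hardness of Neural Network Compression: Hiding One Neuron between Two Tropical Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a highly compressible ReLU network can be compressed efficiently with a guarantee on its uniform error. Under the randomized Exponential Time Hypothesis the answer is negative, even for one hidden layer and even when one neuron suffices. For every $\delta>0$ and every polynomial-time algorithm there are $c>0$ and networks with $n$ neurons that lie within $n^{-c}$ of a single neuron on the unit ball, but which the algorithm fails to reduce to width $n^{1-\delta}$ with error $\frac12-2n^{-c}$. A constant function already has error $\frac12+n^{-c}$. The compressed network may have new weights, any depth and any activation. Geometrically, two zonotopes can differ by essentially one segment while no efficient method finds a small representation of their difference. The proof builds, from a Boolean formula alone, a network that approximates the neuron whose weights encode the formula's solution.

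## 1 Introduction

Tropical geometry represents a ReLU network with one hidden layer by a positive and a negative zonotope, with one generator per neuron (Zhang et al., 2018). Misiakos et al. (2022) bound the uniform error between two such networks by the Hausdorff distances of their zonotopes, and compress networks by clustering the generators. Fotopoulos et al. (2024) and Vossos & Maragos (2026) refine the bounds and the algorithms. These methods need no data, and their bounds hold for every input in a ball.

None of these bounds compares the output with the best small network. Neither do the general sparsification theorems for zonotopes (Talagrand, 1990; Reis & Rothvoss, 2026), which give worst-case rates. El Halabi et al. (2022) compete with the best subset of neurons, but on a data sample and under a conditioning assumption. A basic question remains: if a small network approximates a given one uniformly, can we efficiently find any comparable network?

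The hardness results we know do not answer it. Selecting from a fixed dictionary is hard to approximate (Foster et al., 2015), but a compression method may create new neurons. Lee (2026) treats exact neuron minimization with two hidden layers, and Myrisiotis (2026) treats synthesis from a prescribed multiset of weights. Froese et al. (2025) prove hardness of verification and of zonotope containment. Closest in spirit, Goldwasser et al. (2022) hide a backdoor direction in random ReLU features under an average-case assumption. Here the whole network must be close to the hidden neuron, and our assumption is a worst-case one.

**Contributions** We answer the question negatively, assuming the randomized Exponential Time Hypothesis.

- We show that networks within $n^{-c}$ of one neuron cannot be efficiently compressed to width $n^{1-\delta}$ with nontrivial error. For networks within $1/\log n$ of one neuron, even width $n/\mathrm{polylog}(n)$ is out of reach.
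- We prove the same for the Hausdorff distance of zonotopes, and for preserving only the most confident decisions of a classifier.
- We mark the limits of the result. A single neuron can be recovered with loss $O(\sqrt d)$ in dimension $d$. A single segment can be recovered with constant loss if there is no negative zonotope.

## 2 Background on Zonotopes and Compression

**Networks and zonotopes** Let $\sigma(t)=\max(t,0)$. A *network with $n$ neurons* is a function

$$f(x)=\sum_{i=1}^n c_i\,\sigma(a_i^Tx+b_i),\qquad x\in\mathbb R^d .$$

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its unit ball, and $\|f\|_{\mathcal B}=\sup_{\mathcal B}|f|$. Logarithms have base 2.

The network is *bias-free* if all $b_i=0$. It is then the difference of the support functions of the zonotopes

$$P=\bigoplus_{c_i>0}[0,c_ia_i],\qquad Q=\bigoplus_{c_i<0}[0,|c_i|a_i],$$

where $\oplus$ is Minkowski addition. The Hausdorff distance $\mathcal H$ of two convex sets is the uniform distance of their support functions on $\mathcal B$. Two bias-free networks therefore satisfy

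$$\|f-\tilde f\|_{\mathcal B}=\mathcal H(P\oplus\tilde Q,\ \tilde P\oplus Q)\le \mathcal H(P,\tilde P)+\mathcal H(Q,\tilde Q).\tag{1}$$

The inequality is the bound of Misiakos et al. (2022), in the sharper form given by Fotopoulos et al. (2024).

**Compressed models** A *model of width $N$* is any function $g(x)=G(Wx)$, where $W$ is a rational matrix with at most $N$ rows and $G$ is arbitrary. This covers neuron pruning, neuron merging, low-rank factorization and distillation into a network of any depth whose first layer has $N$ neurons. An algorithm only has to output $W$.

**Complexity assumption** The randomized Exponential Time Hypothesis (rETH) states that for some $\eta\in(0,1]$, no bounded-error randomized algorithm decides 3-SAT with at most $s$ variables and $s$ clauses in time $O(2^{\eta s})$. The restriction on clauses loses nothing, by the sparsification lemma (Impagliazzo et al., 2001).

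## 3 Hardness of Compression

We consider three tasks with parameters $\varepsilon=\varepsilon(n)$ and $N=N(n)$. The input is the list of weights of a network $f$ with $n$ neurons, where $d\le n$ and each weight has at most $\log^2n$ bits. The output is a model $g$ of width $N$. In each promise, $w$ is an unknown unit vector.

| Task | Promise | Requirement |
|---|---|---|
| (a) One neuron | $\Vert f-\sigma(w^Tx)\Vert_{\mathcal B}\le\varepsilon$ | $\Vert f-g\Vert_{\mathcal B}\le\frac12-2\varepsilon$ |
| (b) One segment | $f$ is bias-free and $\Vert f-\lvert w^Tx\rvert\Vert_{\mathcal B}\le\varepsilon$ | $\Vert f-g\Vert_{\mathcal B}\le\frac12-2\varepsilon$ |
| (c) Classification | $\Vert f-w^Tx\Vert_{\mathcal B}\le\varepsilon$ | $g$ has the sign of $f$ at all $x\in\mathcal B$ with $\lvert f(x)\rvert\ge1-3\varepsilon$ |

An algorithm *solves* a task if, for all sufficiently large $n$, it succeeds with probability at least $2/3$ on every input satisfying the promise.

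**Theorem 1.** *Assume rETH. For all $C,\delta>0$ there are $c,A>0$ such that no randomized algorithm with running time $O(n^C)$ solves any of the tasks (a), (b), (c) in either of the regimes*

$$\text{(i)}\quad \varepsilon=n^{-c},\ \ N=n^{1-\delta};\qquad\qquad \text{(ii)}\quad \varepsilon=\frac1{\log n},\ \ N=\frac{n}{(\log n)^A}.$$

The threshold $\frac12$ is sharp, since in (a) and (b) the constant function $\frac12$ has error at most $\frac12+\varepsilon$. In particular, no polynomial-time algorithm comes within a factor $n^{o(1)}$ of the error of the best single neuron, even using $n^{1-\delta}$ neurons. By (1), task (b) has the following geometric form.

**Corollary 1.** *Under the assumptions of Theorem 1, no $O(n^C)$-time algorithm does the following. Given zonotopes $P,Q$ with $n$ generators in total and $\mathcal H(P,Q\oplus[-w,w])\le\varepsilon$ for some unit vector $w$, it finds zonotopes $\tilde P,\tilde Q$ with at most $N$ generators in total and $\mathcal H(P\oplus\tilde Q,\tilde P\oplus Q)\le\frac12-2\varepsilon$.*

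The next proposition shows what remains possible.

**Proposition 1.** *Let $\varepsilon\le\frac14$. The following can be done in randomized time $\mathrm{poly}(n,d,1/\varepsilon)$.*

1. *Under promise (a), find one neuron with error $O(\varepsilon\sqrt d)$.*
2. *Under promise (b), if $Q=\{0\}$, find two neurons with error $O(\varepsilon)$.*

Thus a polynomial approximation ratio is achievable in task (a), while a subpolynomial one is not. In task (b), the hardness comes from cancellation between the two zonotopes.

**Remark 1.** Theorem 1 concerns worst-case networks and the uniform error. It makes no claim about average error on a given data distribution. The constants $c$ and $A$ depend on the running-time exponent $C$.

## 4 Hiding a Neuron

**Our approach** We encode the solution of a formula as a sparse unit vector $w$. Without knowing $w$, we build a network close to $\varphi(w^Tx)$, where $\varphi(t)$ is $\sigma(t)$, $|t|$ or $t$ according to the task. Its width is only slightly larger than its dimension. Any compression then discards most dimensions while retaining information about $w$, and repeating this solves the formula.

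Throughout, $m$ is a fixed positive integer and $k=2m$. Implicit constants may depend on $m$.

### 4.1 Encoding the Solution

A *system* is a 3-CNF formula with at most $s$ variables and $s$ clauses, together with $O(s)$ parity equations. We spread its solution over many short symbols, any $k$ of which can be verified by an additive test.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Given a system and an integer $\beta$ with $\log k\le\beta\le s$, one can construct in randomized time $2^{O(\log^2s)}$*

- *a field $\mathbb F$ of size $q$, with $2^\beta\le q\le2^{C_0\beta}$;*
- *an $\mathbb F$-vector space $\Sigma$ with $|\Sigma|\le q^22^{6C_0s/m}$;*
- *an encoding of each solution as a polynomial $\pi$ of degree less than $m$ with coefficients in $\Sigma$, which can be inverted in time $\mathrm{poly}(s)$.*

*For every tuple $I=(j_1,\dots,j_k)$ of distinct elements of $\mathbb F$, there are maps $\Gamma_{I,l}:\Sigma\to\mathbb F_2^{\mathrm{poly}(s)}$, computable in time $\mathrm{poly}(s)$, such that*

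$$\sum_{l=1}^k\Gamma_{I,l}(\alpha_l)=0\iff \text{some solution has } \pi(j_l)=\alpha_l \text{ for all } l.\tag{2}$$

Splitting a solution into long symbols with an additive test follows Pătraşcu & Williams (2010). Multiplying encoded values is the idea of packed secret sharing (Franklin & Yung, 1992), and related encodings appear in Guruswami et al. (2024).

Suppose now that the system has exactly one solution, encoded by $\pi$. The input coordinates of our network are indexed by $\Omega=\mathbb F\times\Sigma$. We call the $q$ coordinates $(j,\pi(j))$ *true*. The hidden unit vector $w$ equals $q^{-1/2}$ on the true coordinates and $0$ elsewhere.

### 4.2 Building the Network

Set

$$\zeta=q^{-1/(2k+2)},\qquad \tau=q^{-2},\qquad p=q^{-8k-8}.$$

Fix an explicit smooth even function $\kappa:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Put $\kappa_a(t)=\kappa(t/a)(1-\kappa(t/2))$. This cutoff equals $1$ for $a\le|t|\le1$ and vanishes for $|t|\le a/2$ and $|t|\ge2$. Define the smooth, compactly supported functions

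$$\psi(t)=t\,\kappa_\tau(t),\qquad h(t)=\varphi(t)\,t^{-k}\kappa_\zeta(t),\qquad \Phi(z_0,\dots,z_k)=q^{2m+k/2}p^{-k}\,h(z_0)\prod_{l=1}^k\psi(z_l).$$

We evaluate $\Phi$ on $k+1$ random linear forms, which are sampled without using $\pi$.

---

**Algorithm 1:** Random Linear Forms

1. Draw independently and uniformly a tuple $I\in\mathbb F^k$, a bit vector $\theta$, an $\mathbb F$-linear map $L:\Sigma\to\mathbb F^2$, and a polynomial $\gamma$ of degree less than $m$ with coefficients in $\mathbb F^2$.
2. Let $M(j,\alpha)=\mathbf 1[L(\alpha)=\gamma(j)]$ and $r_0(j,\alpha)=\dfrac{M(j,\alpha)-q^{-2}}{(1-q^{-2})\sqrt q}$.
3. For $l=1,\dots,k$, let $\chi_l(j,\alpha)=(-1)^{\theta\cdot\Gamma_{I,l}(\alpha)}M(j,\alpha)$ if $j=j_l$ and $I$ has distinct entries. Otherwise let $\chi_l(j,\alpha)=0$.
4. For $e\in\Omega$, let $r_l(e)=\chi_l(e)(\xi_{l,e}-p)$, where the $\xi_{l,e}$ are independent Bernoulli variables of mean $p$.

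---

**Proposition 3.** *The function $F(x)=\mathbb E\,\Phi(r_0^Tx,\dots,r_k^Tx)$ satisfies $\|F-\varphi(w^Tx)\|_{\mathcal B}=O(\zeta)$.*

Averaging over $\theta$ cancels every tuple of symbols except the true one, so the factors $\psi$ produce approximately $(w^Tx)^k$. They also force $\gamma=L\circ\pi$. On that event $r_0^Tx$ is an accurate estimate of $w^Tx$, and $h$ converts the power into $\varphi(w^Tx)$.

We obtain a finite network by sampling, in the manner of Maurey and Barron (1993). For $U\subseteq\Omega$, let $w_U$ be the restriction of $w$ to $U$.

**Proposition 4.** *There is an integer $B=B(m)$ such that the following holds for large $q$. For each nonempty $U\subseteq\Omega$, one can sample a network $f_U$ on $\mathbb R^U$ with $n=2q^B|U|$ neurons, in time $q^{O(1)}+n^2\mathrm{poly}(s)$, such that with probability at least $2/3$*

$$\|f_U-\varphi(w_U^Tx)\|_{\mathcal B}\le q^{-1/(10k)} .$$

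*If $\varphi(t)=|t|$, the network is bias-free.*

The width is linear in the dimension $|U|$, and only the exponent of $q$ depends on $m$. This lets us first choose $m$ large and then choose $q$ small.

### 4.3 From Compression to Satisfiability

For a model $g(x)=G(Wx)$, let $\Pi$ be the orthogonal projection onto the row space of $W$.

**Proposition 5.** *Let $\varepsilon<\frac13$. In each of the three tasks, a correct output satisfies $\|\Pi w\|^2\ge\varepsilon$.*

Identify a coordinate $e$ with its unit vector, and call it *heavy* if $\|\Pi e\|\ge1/q$. Since $\sum_e\|\Pi e\|^2\le N$, at most $q^2N$ coordinates are heavy. Given a compression algorithm $\mathcal A$, we collect heavy coordinates as follows. Runs of $\mathcal A$ that exceed the time or width bound are discarded.

---

**Algorithm 2:** Solving a System by Compression

1. Set $U=\Omega$.
2. While $|U|>2^{\eta s/(2m)}$, perform the following round.
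   - Set $V=U$.
   - For $i=q,q-1,\dots,\lceil q/s\rceil$, run $\mathcal A$ on $q$ independent samples of $\sqrt{q/i}\,f_V$, and remove from $V$ every coordinate that is heavy in one of these runs.
   - Replace $U$ by the set $U\setminus V$ of removed coordinates.
3. For every $m$ coordinates of $U$ with distinct first components, interpolate a polynomial and test whether it encodes a solution.

---

Each round halves the dimension and loses fewer than $q/s$ true coordinates. Appendix B.5 proves this and deduces Theorem 1.

## 5 Conclusions and Future Work

Under rETH, the existence of an excellent compression does not help an efficient algorithm find even a poor one. Data-free methods with uniform guarantees must therefore restrict the networks they treat, or use a weaker benchmark such as the right-hand side of (1). We leave open whether Theorem 1 follows from $\mathrm{NP}\ne\mathrm{RP}$, whether $c$ can be made independent of the running time, and what happens when the allowed width greatly exceeds the input dimension.

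## A Proofs for the Section "Hardness of Compression"

Theorem 1 uses the results of Section 4 and is proved in B.5.

### A.1 Proof of Proposition 1

*Proof.* For the first part, let $x$ be uniform on $\mathcal B$, so that $\mathbb E\,xx^T=I_d/(d+2)$. By symmetry, $2(d+2)\mathbb E[\sigma(w^Tx)x]=w$. Hence $v=2(d+2)\mathbb E[f(x)x]$ satisfies, for every unit vector $u$,

$$|u^T(v-w)|\le2(d+2)\,\varepsilon\,\mathbb E|u^Tx|\le2\varepsilon\sqrt{d+2}.$$

With $O(d^2/\varepsilon^2)$ samples we obtain an estimate $\hat v$ within $\varepsilon$ of $v$, and we output $\sigma(\hat v^Tx)$.

For the second part, let $Z$ be the translate of $P$ centered at the origin. Its support function is the even part of $f$, so $\mathcal H(Z,[-w,w])\le\varepsilon$. Maximizing $\|z\|^2$ over $Z$ amounts to maximizing a positive semidefinite quadratic form over sign vectors. Randomized rounding achieves a $2/\pi$ fraction of this maximum in expectation (Nesterov, 1998). We thus find $z\in Z$ with $\|z\|\ge(1-\varepsilon)/2$. This point is within $\varepsilon$ of the line $\mathbb Rw$, so $u=z/\|z\|$ is within $O(\varepsilon)$ of $w$ or $-w$. We output $\sigma(u^Tx)+\sigma(-u^Tx)$. $\square$

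## B Proofs for the Section "Hiding a Neuron"

### B.1 Proof of Proposition 2

Write $*$ for the coordinatewise product. We use the constant-rate reverse multiplication-friendly embeddings of Cascudo et al. (2018):

*For every $\beta$ there are a field $\mathbb F$ of characteristic two and size $2^{O(\beta)}$, and $\mathbb F_2$-linear maps $\mathrm{enc}:\mathbb F_2^\beta\to\mathbb F$ and $\mathrm{dec}:\mathbb F\to\mathbb F_2^\beta$, such that $\mathrm{dec}(\mathrm{enc}(u)\,\mathrm{enc}(v))=u*v$.*

The constant here is absolute. Taking $u=v$ shows that $\mathrm{enc}$ is injective, so $|\mathbb F|\ge2^\beta$.

Such maps can be found within our time bound. First find one for length $\beta_0=\lceil\log(\beta+1)\rceil$, over a field $\mathbb F_0$, by exhaustive search in time $2^{O(\beta_0^2)}$. Use it to turn $\beta$ bits into $t=\lceil\beta/\beta_0\rceil\le|\mathbb F_0|$ field elements. Interpolate these by a polynomial of degree less than $t$, and regard it as an element of the extension of $\mathbb F_0$ of degree $2t$. Products of two such polynomials undergo no reduction, so evaluation recovers the $t$ products. The extension has size at most $2^{C_0\beta}$ for an absolute constant $C_0$.

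*Proof.* We first represent an assignment by two bit vectors $u,v$. Each variable gets one position, where both vectors hold its value. For each clause, let $\lambda_1,\lambda_2,\lambda_3$ be the negations of its literals. The clause gets two positions, holding $(\lambda_1,\lambda_2)$ and $(\lambda_1\lambda_2,\lambda_3)$, and we require the product at the second position to vanish. Pad with zeros to length $m\nu\beta$, where $\nu=\lceil3s/(m\beta)\rceil$. These conditions and the parity equations are all affine in $(u,v,u*v)$. Their solutions correspond bijectively to those of the system.

Apply $\mathrm{enc}$ to each group of $\beta$ bits, obtaining $\bar u,\bar v\in(\mathbb F^\nu)^m$. The pairs arising from solutions are characterized by $\mathbb F_2$-affine equations in $(\bar u,\bar v,\bar u*\bar v)$. Indeed, membership in the image of $\mathrm{enc}$ is a linear condition, a linear left inverse recovers $u$ and $v$, and $\mathrm{dec}$ recovers $u*v$.

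Let $\Sigma=\mathbb F^\nu\times\mathbb F^\nu$, so that $|\Sigma|=q^{2\nu}\le q^22^{6C_0s/m}$. Let $\pi$ interpolate $(\bar u,\bar v)$ at $m$ fixed points of $\mathbb F$.

Given $I$ and symbols $\alpha_l=(\alpha_l',\alpha_l'')$, let $\pi',\pi'',\pi'''$ be the polynomials of degree less than $k$ whose values at $j_l$ are $\alpha_l'$, $\alpha_l''$ and $\alpha_l'*\alpha_l''$, respectively. Each of their coefficients is a sum over $l$ of a function of $\alpha_l$ alone.

Impose the linear equations stating that $\pi'$ and $\pi''$ have degree less than $m$. These imply $\pi'''=\pi'*\pi''$, because both sides have degree less than $k$ and agree at $k$ points. Then impose the affine equations above on the values of $(\pi',\pi'',\pi''')$ at the $m$ fixed points. After absorbing constants into $\Gamma_{I,1}$, all the equations together have the form (2). $\square$

### B.2 Proof of Proposition 3

The function $\psi$ is odd and vanishes near zero. It satisfies $|\psi(t)|\le|t|$ everywhere and $|\psi(t)-t|\le\tau$ on $[-1,1]$. Also,

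$$\|\psi''\|_\infty=O(\tau^{-1}),\quad\|\psi'''\|_\infty=O(\tau^{-2}),\quad\|h\|_\infty=O(\zeta^{1-k}),\quad\|h'\|_\infty=O(\zeta^{-k}).$$

The following lemma says that one sparse random linear form simulates applying $\psi$ to every coordinate. Its error does not depend on the dimension.

**Lemma 1.** *Let $x\in\mathcal B$, $\chi\in\{0,\pm1\}^\Omega$ and $r(e)=\chi(e)(\xi_e-p)$, with independent Bernoulli variables $\xi_e$ of mean $p$. Then $T(\chi)=\sum_e\chi(e)\psi(x_e)$ satisfies*

$$|T(\chi)|=O(\tau^{-1}),\qquad \left|p^{-1}\mathbb E\,\psi(r^Tx)-T(\chi)\right|=O(\sqrt p\,\tau^{-2}).$$

*Proof.* The first bound follows from $|\psi(t)|\le\|\psi''\|_\infty t^2$.

For the second, order the coordinates and let $Y_e=\sum_{e'<e}r(e')x_{e'}$. Put $\Delta_e(y)=\mathbb E[\psi(y+r(e)x_e)]-\psi(y)$. Telescoping and independence give

$$\mathbb E\,\psi(r^Tx)=\sum_e\mathbb E\,\Delta_e(Y_e).$$

Each $r(e)$ is centered with variance at most $p$. Hence $\mathbb E|Y_e|\le\sqrt p$, and Taylor's theorem gives $|\Delta_e'|\le p\,x_e^2\|\psi'''\|_\infty$. Replacing every $Y_e$ by zero therefore changes the sum by $O(p^{3/2}\tau^{-2})$. Finally, since $\psi$ is odd and $|\psi'(t)|\le\|\psi''\|_\infty|t|$,

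$$\Delta_e(0)=\chi(e)\big[p\,\psi((1-p)x_e)+(1-p)\,\psi(-px_e)\big]=p\,\chi(e)\psi(x_e)+O(p^2x_e^2\tau^{-1}).$$

Sum over $e$ and divide by $p$. $\square$

*Proof of Proposition 3.* Fix $x\in\mathcal B$. Let $y_j=x_{(j,\pi(j))}$ and $t=w^Tx=q^{-1/2}\sum_jy_j$.

Given $(I,\theta,L,\gamma)$, the vector $r_0$ is fixed and $r_1,\dots,r_k$ are independent. By Lemma 1,

$$F(x)=q^{2m+k/2}\,\mathbb E\Big[h(r_0^Tx)\prod_{l=1}^kT(\chi_l)\Big]+O\big(q^{3k/2}\zeta^{1-k}\tau^{-k-1}\sqrt p\big).$$

Since $\zeta^{1-k}\le q^{1/2}$, the error term is $O(1/q)$.

Suppose $I$ has distinct entries. Expand the product and average over $\theta$. By (2), only the true symbols survive:

$$\mathbb E_\theta\prod_lT(\chi_l)=\prod_lM(j_l,\pi(j_l))\,\psi(y_{j_l})=\mathbf 1[\gamma=L\circ\pi]\prod_l\psi(y_{j_l}).$$

The last equality holds because $\gamma$ and $L\circ\pi$ have degree less than $m\le k$. For every $L$, the event $\gamma=L\circ\pi$ has probability $q^{-2m}$. As $r_0$ does not depend on $I$ or $\theta$, we obtain

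$$F(x)=S\cdot\mathbb E\big[h(r_0^Tx)\mid\gamma=L\circ\pi\big]+O(1/q),\qquad S=q^{k/2}\,\mathbb E_I\Big[\mathbf 1[I\text{ distinct}]\prod_l\psi(y_{j_l})\Big].\tag{3}$$

Under this conditioning $L$ remains uniform.

**The first factor.** Without the indicator, $S$ would equal $\big(q^{-1/2}\sum_j\psi(y_j)\big)^k=t^k+O(\tau\sqrt q)$. The tuples with a repeated entry contribute at most

$$\binom k2q^{-k/2}\Big(\sum_jy_j^2\Big)\Big(\sum_j|y_j|\Big)^{k-2}\le\binom k2\frac1q .$$

Thus $S=t^k+O(1/q)$.

**The second factor.** When $\gamma=L\circ\pi$,

$$r_0^Tx-t=\frac1{(1-q^{-2})\sqrt q}\sum_j\sum_{\alpha\ne\pi(j)}\big(\mathbf 1[L(\alpha-\pi(j))=0]-q^{-2}\big)\,x_{(j,\alpha)} .$$

Group the terms by the line of $\Sigma$ spanned by $\alpha-\pi(j)$. Each group has $q(q-1)$ terms, which share one indicator of mean $q^{-2}$. Indicators of different lines are pairwise independent. Applying Cauchy–Schwarz within each group gives

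$$\mathbb E\big[(r_0^Tx-t)^2\mid\gamma=L\circ\pi\big]\le\frac{q^{-2}(1-q^{-2})\,q(q-1)}{(1-q^{-2})^2\,q}=\frac1{q+1}.$$

Substituting both estimates into (3),

$$F(x)=t^kh(t)+O\big(\zeta^{1-k}q^{-1}+\zeta^{-k}q^{-1/2}\big)=\varphi(t)\kappa_\zeta(t)+O(\zeta).$$

For $|t|\le1$, the value $\varphi(t)\kappa_\zeta(t)$ is within $\zeta$ of $\varphi(t)$. $\square$

### B.3 Proof of Proposition 4

**Lemma 2.** *Fix $D\ge3$. Let $H:\mathbb R^D\to\mathbb R$ be even, positively homogeneous of degree one and smooth away from zero. Suppose its derivatives of order at most $D$ are bounded by $R\ge1$ on the unit sphere. Given the ability to evaluate $H$, one can find in time $(R/\zeta)^{O(1)}$ unit vectors $v_i$ and numbers $\lambda_i$ with*

$$\sum_i|\lambda_i|=O(R),\qquad\Big|H(z)-\sum_i\lambda_i|v_i^Tz|\Big|\le\zeta\|z\|\quad\text{for all }z .$$

*Proof.* The cosine transform $\rho\mapsto\int|v^Tz|\rho(v)\,dv$ multiplies spherical harmonics of even degree $j$ by a number of modulus at least $c_D(1+j)^{-(D+2)/2}$, where $c_D>0$ (Groemer, 1996, Section 3.4). The Sobolev norm of $H$ of order $(D+2)/2\le D$ on the sphere is $O(R)$. So $H$ is the cosine transform of a density with $L^2$ norm, and hence $L^1$ norm, $O(R)$.

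Moving its mass to a net of mesh $\zeta'$ changes the transform by $O(R\zeta')$ on the sphere. A linear program therefore finds coefficients on this net with absolute sum $O(R)$ and error $O(R\zeta')$ at the net points. Both functions are $O(R)$-Lipschitz, so the error is $O(R\zeta')$ on the whole sphere. Take $\zeta'$ to be a small multiple of $\zeta/R$ and use homogeneity. $\square$

*Proof of Proposition 4.* Write $z(x)=(r_0^Tx,\dots,r_k^Tx)$. We first check that $\mathbb E\|z(x)\|^2=O(1)$ for $x\in\mathcal B$. For $l\ge1$ we have $\mathbb E(r_l^Tx)^2\le p$. For fixed $j$, the variables $M(j,\alpha)$ are pairwise independent with mean $q^{-2}$. So the part of $r_0^Tx$ belonging to $j$ has $L^2$ norm at most $(q(q^2-1))^{-1/2}$. Summing over $j$ gives $\mathbb E(r_0^Tx)^2\le1$.

Next we choose a function $H$ as in Lemma 2 and a random affine map $Z$ with

$$\mathbb E\,H(Z(x))=\varphi(w^Tx)+O(\sqrt\zeta)\quad\text{on }\mathcal B.\tag{4}$$

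**With biases.** For $\varphi(t)=\sigma(t)$ or $t$, let $H(z,u)=|u|\Phi(z/u)$ with $u\in\mathbb R$, and let $Z(x)=(z(x),1)$. Then (4) follows from Proposition 3.

**Without biases.** For $\varphi(t)=|t|$, the function $\Phi$ is even because $k$ is even. Let $H(z,u)=\|u\|\Phi(z/\|u\|)$ with $u\in\mathbb R^J$. Let $Z(x)=(z(x),\zeta^{-1/2}Xx)$, where $X$ is an independent standard Gaussian matrix with $J$ rows. For a unit vector $x$,

$$\mathbb E\,H(Z(x))=\mathbb E\big[\|u\|\,F(x/\|u\|)\big],\qquad u\sim\mathcal N(0,\zeta^{-1}I_J).$$

If $\|u\|\ge1$, the integrand is $|w^Tx|+O(\zeta\|u\|)$ by Proposition 3. This error has mean $O(\sqrt{J\zeta})$. The event $\|u\|<1$ has probability at most $\zeta^{J/2}$, and on it the error is at most $1+\|\Phi\|_\infty=q^{O(1)}$. A sufficiently large constant $J=J(m)$ gives (4) on the sphere, and homogeneity extends it to $\mathcal B$.

In both cases we set $H(z,0)=0$. Since $\Phi$ is supported in $[-2,2]^{k+1}$, the function $H$ vanishes on the unit sphere unless $\|u\|$ exceeds a positive constant. Hence Lemma 2 applies with $R=q^{O(1)}$. Since $\mathbb E\|Z(x)\|=O(\zeta^{-1/2})$, we get

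$$\tilde F(x):=\mathbb E\sum_i\lambda_i|v_i^TZ(x)|=\varphi(w^Tx)+O(\sqrt\zeta).$$

**Sampling.** Restrict $x$ to $\mathbb R^U$, and let $\Lambda=\sum_i|\lambda_i|=q^{O(1)}$. Draw $Z$, and draw an index $i$ with probability $|\lambda_i|/\Lambda$. Write $v_i^TZ(x)=a^Tx+b$. The random function $\Lambda\,\mathrm{sign}(\lambda_i)|a^Tx+b|$ has mean $\tilde F(x)$. All entries of $r_0,\dots,r_k$ lie in $[-1,1]$, so $\mathbb E\|(a,b)\|^2=O(|U|/\zeta)$.

Let $f_U$ be the average of $n_0=q^B|U|$ independent copies. It has $2n_0$ neurons, since $|t|=\sigma(t)+\sigma(-t)$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,

$$\mathbb E\|f_U-\tilde F\|_{\mathcal B}\le\frac{4\Lambda}{n_0}\,\mathbb E\sup_{x\in\mathcal B}\Big|\sum_{i=1}^{n_0}\epsilon_i(a_i^Tx+b_i)\Big|=O\Big(\Lambda\sqrt{\frac{|U|}{\zeta n_0}}\Big).$$

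For a large enough $B=B(m)$ this is at most $\sqrt\zeta$. By Markov's inequality, with probability at least $3/4$ the total error is $O(\sqrt\zeta)=O(q^{-1/(4k+4)})$. This is at most $\frac12q^{-1/(10k)}$ for large $q$.

Except with negligible probability, all weights are at most $n^{O(1)}$. Computing and sampling to $O(\log n)$ bits therefore preserves the stated error and probability. After the linear program has been solved, each neuron takes time $|U|\,\mathrm{poly}(s)$ to sample. $\square$

### B.4 Proof of Proposition 5

*Proof.* In tasks (a) and (b), the points $w$ and $\Pi w$ lie in $\mathcal B$, and $g(w)=g(\Pi w)$. The target $\varphi(w^Tx)$ takes the values $1$ and $\|\Pi w\|^2$ at these points, and it is within $\frac12-\varepsilon$ of $g$. Hence $1-\|\Pi w\|^2\le1-2\varepsilon$.

In task (c), the unit vector $x'=2\Pi w-w$ satisfies $g(x')=g(w)$. If $\|\Pi w\|^2<\varepsilon$, then $f(x')\le2\|\Pi w\|^2-1+\varepsilon<-(1-3\varepsilon)$, whereas $f(w)\ge1-\varepsilon$. So $g$ has the wrong sign at one of these two points. $\square$

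### B.5 Proof of Theorem 1

*Proof.* **Parameters.** Running an $O(n^C)$-time algorithm and computing $\Pi$ from its output takes time $O(n^{C'})$, where $C'\ge2$ depends only on $C$. Fix an integer $m\ge12C_0C'/\eta$. Let $B$ be large enough in Proposition 4 for all three choices of $\varphi$. We choose $\beta$ in Proposition 2 as follows.

- In regime (i), take $\beta=\lceil\omega s\rceil$ for a sufficiently small constant $\omega>0$, and put $c=\omega/(30k)$.
- In regime (ii), take $\beta=\lceil30k\log s\rceil$, so that $q=s^{O(1)}$, and take $A$ sufficiently large.

For large $s$, these choices ensure

$$2q^B|\Omega|\le2q^{B+3}2^{6C_0s/m}\le2^{s/2},\qquad s\le q^{1/(30k)}.$$

They also ensure, for all $n$ with $2^{\eta s/(2m)}\le n\le2^{s/2}$,

$$\varepsilon(n)\ge q^{-1/(30k)},\qquad N(n)\le n\,q^{-B-5}.\tag{5}$$

Indeed, in regime (i) we have $\varepsilon\ge2^{-cs}$ and $n/N\ge2^{\delta\eta s/(2m)}$, while $2^{\omega s}\le q\le2^{C_0(\omega s+1)}$. In regime (ii) we have $\varepsilon\ge1/s$ and $n/N\ge(\eta s/(2m))^A$.

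Suppose that $\mathcal A$ solves one of the tasks, and run Algorithm 2 with the corresponding $\varphi$.

**Each round halves $U$.** As long as $|V|\ge|U|/2$, the width $n=2q^B|V|$ lies in the range of (5). A run of $\mathcal A$ then has at most $q^2N\le2|U|q^{-3}$ heavy coordinates. A round makes at most $q^2$ runs, so it removes at most $2|U|/q\le|U|/2$ coordinates. Thus $|V|\ge|U|/2$ holds throughout the round, and the new $U$ has at most half the previous size. There are at most $s/2$ rounds. This holds whether or not the system has a unique solution.

**Few true coordinates are lost.** Assume that the solution is unique. We claim that, with high probability, $V$ contains at most $i-1$ true coordinates after step $i$ of each round. Inductively it contains at most $i$ before that step, so we need only consider the case of exactly $i$.

In that case $\bar w=\sqrt{q/i}\,w_V$ is a unit vector. By Proposition 4 and positive homogeneity, each sampled network is, with probability at least $2/3$, within

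$$\sqrt s\;q^{-1/(10k)}\le q^{-1/(12k)}\le\varepsilon/2$$

of $\varphi(\bar w^Tx)$. This leaves room to round the rescaled weights. So each run has a valid input and a correct output with probability at least $4/9$.

For such a run, Proposition 5 gives $\|\Pi\bar w\|^2\ge\varepsilon>1/q$. If no true coordinate of $V$ were heavy, we would have

$$\|\Pi\bar w\|\le\sum_e|\bar w_e|\,\|\Pi e\|<\frac{\sqrt i}{q}\le q^{-1/2},$$

a contradiction. Hence step $i$ removes a true coordinate, except with probability $(5/9)^q$. A union bound over at most $sq$ steps proves the claim.

Each round therefore leaves fewer than $q/s$ true coordinates in the discarded set $V$. The final $U$ contains at least $q/2\ge m$ true coordinates. These have distinct first components, so step 3 recovers $\pi$ and the solution.

**Running time.** The rounds take total time

$$q^{O(1)}\,2^{6C_0C's/m}\le q^{O(1)}\,2^{\eta s/2},$$

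and step 3 takes time $2^{\eta s/2}\mathrm{poly}(s)$. The exponent of $q$ depends only on $m$ and $C$. So $q^{O(1)}\le2^{\eta s/4}$ for large $s$, provided $\omega$ is small enough in regime (i).

Finally, adding a random number of random parity equations to a satisfiable formula leaves exactly one solution with probability $\Omega(1/s)$ (Valiant & Vazirani, 1986). We repeat this $O(s)$ times, run Algorithm 2 on each resulting system, and accept only if a solution is found. This decides 3-SAT with bounded error in time $2^{3\eta s/4+o(s)}$, contradicting rETH. $\square$
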